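# A Pathwise Proof of the Upper Bound for Joint Policy Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ariu (2026) introduced PT-ACE($\mu$), an algorithm that determines the signs of several policy values in a discounted Markov decision process from a single trajectory. Their main theorem states that it is $\delta$-correct and that

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le T^\star_{2\mu}(p),$$

where $T^\star_{2\mu}(p)$ is the characteristic time under an occupancy floor $2\mu$. We give a short, self-contained proof for the same algorithm and the same oracles. The exploration floor alone bounds $\tau_\delta/\log(1/\delta)$ by an integrable random variable. By Fatou's lemma, the sharp constant then has to be established only along a fixed typical trajectory. One matrix identity handles navigation, and one semicontinuity lemma handles both the cuts and the stopping test. The argument also removes the aperiodicity assumption and replaces $T^\star_{2\mu}(p)$ by $T^\star_\mu(p)\le T^\star_{2\mu}(p)$.

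## 1 Introduction

A test that never stops exploring will finish in reasonable time even when it is slow to learn where to sample. We use this observation to simplify the analysis of *joint policy testing* in a Markov decision process (MDP). A learner controls one trajectory under an unknown kernel $p$ and must report the signs of $J$ policy values, with error probability at most $\delta$.

The PT-ACE($\mu$) algorithm of Wang and Ariu (2026) learns a sampling allocation by mirror ascent over estimated occupancy sets and chooses actions from the averaged iterates. Their Theorem 2 bounds its expected stopping time. Its proof shows that the allocation is nearly optimal outside events of summable probability. Explicit remainders must therefore be carried through estimation, optimization, navigation and stopping, uniformly over growing time windows. This takes 27 intermediate statements in their Appendices G–K.3, together with an imported duality theorem and an imported deviation inequality. We prove the theorem from four lemmas and two propositions, importing neither result.

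**Separating integrability from optimality.** Without using the quality of the learned allocation, we show that

$$\tau_\delta\le L+C\bigl(1+R+\log(1/\delta)\bigr),$$

where the integrable random variables $L,R$ and the constant $C$ do not depend on $\delta$. An almost-sure bound on $\limsup\tau_\delta/\log(1/\delta)$ therefore holds in expectation as well. We never need to estimate the probability that the allocation is still poor at a given time.

**Working on one trajectory.** On a fixed trajectory, finitely many early rounds can be ignored and alternative kernels can be treated one at a time. The allocation analysis then concerns a single linear functional, and stopping follows by extracting a convergent subsequence.

**Guarantee and scope.** Theorem 1 below contains every assertion of Theorem 2 of Wang and Ariu, and extends it to all communicating MDPs. Like the original, it is conditional on certified oracles and exact occupancy updates.

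### 1.1 Related work

**Policy testing.** The algorithm and the original theorem are due to Wang and Ariu (2026), and we know of no other proof of it. We retain their transported comparator, their way of bounding cuts through the floor, and their one-step mirror inequality. The last is a standard estimate for moving comparators (Hall and Willett, 2013). We also retain their slow-variation and flow-error estimates, and their devices of mixing with a positive kernel or occupancy. Our Proposition 1 is a quantitative form of their termination argument. That strict and closed alternatives have the same information cost was shown by Ariu et al. (2026). Our Lemma 1 obtains a sequential version directly from the simulation identity (cf. Kearns and Singh, 2002). All of these ingredients are proved below.

**Navigation and confidence sets.** Adaptive Markov chains are commonly analyzed through the Poisson equation and summation by parts (Fort et al., 2011; Laitinen and Vihola, 2024). Al Marjani et al. (2021) brought such ergodic arguments to pure exploration in MDPs. Our Lemmas 2 and 3 are a finite-dimensional form of this method. They use the fundamental matrix (Schweitzer, 1968; Kemeny, 1981) in place of mixing estimates. Lemma 4 and its proof by mixtures come from Jonsson et al. (2020) and Al Marjani et al. (2021).

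**Almost-sure and expected stopping times.** Passing from one to the other by uniform integrability is classical in renewal theory (Gut, 2009). In pure exploration the two bounds are often proved separately (Garivier and Kaufmann, 2016). Almost-sure convergence alone does not control the mean, and a known remedy is to require convergence after an integrable random time (Qin and Russo, 2024; Agrawal et al., 2025). Here only coverage of the state-action pairs needs an integrable time. Convergence to the optimal information rate does not.

## 2 Problem setup

Let $\mathcal S$ and $\mathcal A$ be finite, $\mathcal Z=\mathcal S\times\mathcal A$, and $d=|\mathcal Z|$. The reward $r$, discount $\gamma\in(0,1)$, initial law $\rho$, and target policies $\pi^{(1)},\dots,\pi^{(J)}$ are known. Probability vectors are rows, $\Delta$ is the simplex on $\mathcal Z$, and $\mathbf 1$ is a column of ones. The compact set $\mathcal P$ of transition kernels carries the distance $\|q-q'\|=\max_z\|q(\cdot\mid z)-q'(\cdot\mid z)\|_1$. A kernel or vector is *positive* if all its entries are.

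### 2.1 Values and alternatives

Put $r^{(j)}(s)=\sum_a\pi^{(j)}(a\mid s)r(s,a)$ and $B^{(j)}_q(s,y)=\sum_a\pi^{(j)}(a\mid s)q(y\mid s,a)$. Define the continuous functions

$$V_j(q):=\rho\,(I-\gamma B^{(j)}_q)^{-1}r^{(j)},\qquad m(p',q):=\min_{j}V_j(p')V_j(q).$$

Thus $m(p',q)>0$ exactly when $p'$ and $q$ give the same nonzero sign to every target value. The true kernel $p$ has nonzero target values, and its alternatives are the kernels $q$ with $m(p,q)<0$.

**Assumption 1 (Nontriviality).** *The law $\rho$ is positive, and for each $j$,*

$$\rho r^{(j)}+\frac{\gamma}{1-\gamma}\min_s r^{(j)}(s)<0<\rho r^{(j)}+\frac{\gamma}{1-\gamma}\max_s r^{(j)}(s).$$

These two expressions are the values of the kernels that always move to a fixed minimizer, or a fixed maximizer, of $r^{(j)}$. By continuity, each $V_j$ takes both signs on positive kernels. In particular, the set $\mathrm{Alt}^\circ$ of positive alternatives to $p$ is nonempty.

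### 2.2 Occupancies and characteristic times

For $q\in\mathcal P$ and $\nu\ge0$, let

$$\Sigma_q:=\Bigl\{w\in\Delta:\ \sum_aw_{sa}=\sum_zw_z\,q(s\mid z)\ \ \forall s\Bigr\},\qquad K_\nu:=\{w\in\Delta:\ \min_zw_z\ge\nu\}.$$

Write $\mathrm{KL}_z(p',q)=\mathrm{KL}(p'(\cdot\mid z)\,\|\,q(\cdot\mid z))$. With $0\cdot\infty=0$, set

$$\Phi(p';w,q):=\sum_zw_z\mathrm{KL}_z(p',q),\qquad F(w):=\inf_{q:\,m(p,q)<0}\Phi(p;w,q).$$

The function $F$ is bounded because $\mathrm{Alt}^\circ\ne\varnothing$. When $\Sigma_p\cap K_\nu\ne\varnothing$, define

$$\frac1{T^\star_\nu(p)}:=\sup_{w\in\Sigma_p\cap K_\nu}F(w),\qquad T^\star(p):=T^\star_0(p).$$

Two elementary facts will be used repeatedly. Since $m(p,p)>0$, there is $\zeta>0$ such that

$$m(p',q)\ge\zeta\quad\text{whenever }\|p'-p\|\le\zeta\text{ and }\|q-p\|\le\zeta. \tag{1}$$

Pinsker's inequality gives

$$\Phi(p';w,q)\ge\tfrac12\,(\min_zw_z)\,\|p'-q\|^2. \tag{2}$$

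Together they show that $F(w)>0$ for positive $w$.

## 3 PT-ACE($\mu$) and its guarantee

A kernel $q$ and a positive $x\in\Delta$ define a stochastic matrix on $\mathcal Z$:

$$P_{q,x}\bigl(z,(s,a)\bigr):=q(s\mid z)\,\frac{x_{sa}}{\sum_{a'}x_{sa'}}.$$

**Assumption 2 (Communication).** *For uniform $x$, the matrix $P_{p,x}$ is irreducible.*

Wang and Ariu require this matrix to be aperiodic as well.

### 3.1 The three blocks

Fix $0<\mu\le1/d$, initial values $\bar x_0=x_0\in K_\mu$ and $G_0>0$, and positive deterministic tolerances $\xi^{\rm cut}_t,\xi^{\rm stop}_t\to0$. None of these varies with $\delta$.

Let $Z_t=(s_t,a_t)$ be the trajectory and $N_z(t)=\#\{u<t:Z_u=z\}$. Let $\hat p_t$ be the empirical kernel after $t$ transitions, uniform on unvisited rows. With $\theta_t=(t\vee1)^{-1/4}$, put

$$\hat w(t):=\frac{N(t)}{t\vee1},\qquad \bar p_t:=(1-\theta_t)\hat p_t+\theta_t\mathrm{Unif}_{\mathcal S},\qquad D_t:=\Sigma_{\bar p_t}\cap K_\mu .$$

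Round $t$ consists of the following blocks, in order.

**Certify.** With $k=|\mathcal S|-1$, which is at least one by Assumption 1, set

$$\psi_t:=k\sum_z\log\bigl(e(1+N_z(t)/k)\bigr),\qquad \mathcal Q_t:=\{q\in\mathcal P:\ t\,\Phi(\hat p_t;\hat w(t),q)\le\log(1/\delta)+\psi_t\}.$$

Note that $\psi_t\le dk\log(e(1+t))$. If all pairs have been visited and all $V_j(\hat p_t)$ are nonzero, an oracle returns, for each $j$, a lower bound on $\inf_{q\in\mathcal Q_t}V_j(\hat p_t)V_j(q)$ that is accurate to within $\xi^{\rm stop}_t$. When all $J$ bounds are positive, the algorithm stops and reports the signs under $\hat p_t$.

We use only two properties of this stopping time $\tau_\delta$. With $m_t:=\inf_{q\in\mathcal Q_t}m(\hat p_t,q)$,

$$\tau_\delta=t\ \Longrightarrow\ m_t>0,\qquad\quad \min_zN_z(t)>0\ \text{ and }\ m_t>\xi^{\rm stop}_t\ \Longrightarrow\ \tau_\delta\le t. \tag{3}$$

In the second implication the empirical values are automatically nonzero, since $\hat p_t\in\mathcal Q_t$.

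**Navigate.** Let $\mathcal F_t$ be the history up to the start of round $t$, which includes $Z_t$ and $\bar x_t$. The next action is drawn from the statewise normalization of $\bar x_t$. Given $\mathcal F_t$, the pair $Z_{t+1}$ therefore has law $P_{p,\bar x_t}(Z_t,\cdot)$.

**Exchange.** The round is *active* if $D_t$ and $D_{t+1}$ are nonempty. In that case $x_t$ is first reset to a point of $D_t$ if it lies outside. An oracle then returns a kernel $q_t$ and the cut $g_t=(\mathrm{KL}_z(\bar p_t,q_t))_z$, satisfying

$$m(\bar p_t,q_t)\le0,\qquad \langle g_t,x_t\rangle\le\inf_{q:\,m(\bar p_t,q)\le0}\Phi(\bar p_t;x_t,q)+\xi^{\rm cut}_t. \tag{4}$$

Some positive kernel is feasible in this infimum, so $g_t$ is finite. With $G_{t+1}=G_t+\|g_t\|_\infty^2$ and $\eta_t=G_{t+1}^{-1/2}$, the update is

$$y_{t+1}=\arg\min_{x\in D_t}\bigl\{\mathrm{KL}(x\|x_t)-\eta_t\langle g_t,x\rangle\bigr\},\qquad x_{t+1}=\arg\min_{x\in D_{t+1}}\mathrm{KL}(x\|y_{t+1}). \tag{5}$$

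An inactive round takes $g_t=0$ and $x_{t+1}=x_t$, with the same rule for $\eta_t$. The averages are

$$\bar x_n:=\frac1{A_n}\sum_{t<n}\eta_tx_{t+1}\in K_\mu,\qquad A_n:=\sum_{t<n}\eta_t,$$

where each $x_{t+1}$ is recorded before any reset in the following round.

The level $\delta$ enters only the Certify block. We let the other two blocks run forever, so that all the stopping times $\tau_\delta$ are defined on one trajectory.

### 3.2 Main guarantee

**Theorem 1.** *Let $p$ have nonzero target values, and suppose Assumptions 1 and 2 hold. Run PT-ACE($\mu$) as above, with any $0<\mu\le1/d$.*

1. *For every $\delta\in(0,1)$, we have $\mathbb E_p[\tau_\delta]<\infty$, and all reported signs are correct with probability at least $1-\delta$.*

2. *If some $w^\circ\in\Sigma_p$ satisfies $\min_zw^\circ_z>\mu$, then*
$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le T^\star_\mu(p).$$
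*In particular, the left side is at most $T^\star_{2\mu}(p)$ whenever $\Sigma_p\cap K_{2\mu}\ne\varnothing$.*

3. *The set $\Sigma_p\cap K_\nu$ is nonempty for small $\nu>0$, and $T^\star_\nu(p)\to T^\star(p)$ as $\nu\downarrow0$.*

### 3.3 Proof sketch

The complete proof is in Appendices A–E. It has four steps.

1. **Reducing to positive alternatives.** A kernel with $m(p,q)\le0$ is dominated entrywise, up to a factor close to one, by a positive alternative. This gives the only semicontinuity statement we need (Lemma 1).

2. **Dominating the stopping time.** The averages move by $O(1/t)$, so visit frequencies follow the stationary laws of the sampling policies (Lemmas 2 and 3). These laws are uniformly positive. The confidence inequality (Lemma 4) then yields correctness, consistency and the integrable bound on $\tau_\delta$ together (Proposition 1).

3. **Following one trajectory.** Fix $w\in\Sigma_p$ strictly above the floor. Telescoping the mirror inequality shows that information against each positive alternative accrues at rate at least $F(w)$ (Proposition 2).

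4. **Taking expectations.** Failure to stop by time $\lambda\log(1/\delta)$, with $\lambda>1/F(w)$ and $\delta\to0$, would contradict Steps 1 and 3. Step 2 and Fatou's lemma give the same bound in mean.

| Task | Wang and Ariu (2026) | Here |
|---|---|---|
| Regularity of the KL objective | Duality, joint continuity, uniform stopping margin | Lemma 1 |
| Coverage and tracking | Minorization, visit-count tails, Poisson series bounds | Identity (6) and one martingale |
| Kernel consistency | Separate concentration argument | By-product of the confidence bound |
| Allocation | Uniform remainders on two time windows | Limits along one trajectory |
| Expected stopping time | Tail bound at the sharp rate | Fatou's lemma |

## 4 Conclusion

In PT-ACE($\mu$), the floor provides integrability and the exchange updates provide the constant. Treating these roles separately gives a short proof of the upper bound, valid for every communicating MDP.

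The argument is pointwise in $p$ and gives no rate of convergence in $\delta$. We do not revisit the other results of Wang and Ariu: the lower bound, the extension to inexact updates, and the kernel-independent floor schedule. Their proof of the last uses estimates that are uniform over compact classes of kernels.

## References

Agrawal, S., Ram, A., and Ramdas, A. (2025). On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

Al Marjani, A., Garivier, A., and Proutiere, A. (2021). Navigating to the best policy in Markov decision processes. In *Advances in Neural Information Processing Systems*, volume 34.

Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2026). Policy testing in Markov decision processes. In *AISTATS*, PMLR 300:568–576.

Fort, G., Moulines, E., and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *The Annals of Statistics*, 39(6):3262–3289.

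Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In *COLT*, PMLR 49:998–1027.

Gut, A. (2009). *Stopped Random Walks: Limit Theorems and Applications*. Springer, second edition.

Hall, E. C. and Willett, R. M. (2013). Online optimization in dynamic environments. arXiv:1307.5944.

Jonsson, A., Kaufmann, E., Ménard, P., Darwiche Domingues, O., Leurent, E., and Valko, M. (2020). Planning in Markov decision processes with gap-dependent sample complexity. In *Advances in Neural Information Processing Systems*, volume 33.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232.

Kemeny, J. G. (1981). Generalization of a fundamental matrix. *Linear Algebra and its Applications*, 38:193–206.

Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

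Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5(2):401–413.

Wang, P.-A. and Ariu, K. (2026). Adaptive joint testing of policies in discounted Markov decision processes. In *40th Conference on Neural Information Processing Systems*.

## Appendix roadmap

Appendix A treats the alternatives, Appendix B navigation, Appendix C the integrable bound, and Appendix D the exchange updates. Appendix E assembles the theorem. The standing hypotheses of Theorem 1 hold throughout. The letter $C$ denotes deterministic constants that depend on neither time nor $\delta$.

We use the following textbook facts.

- *Pinsker:* $\mathrm{KL}(u\|v)\ge\frac12\|u-v\|_1^2$.
- *Azuma–Hoeffding:* a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|M_t|>x)\le2e^{-x^2/(2t)}$.
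- *Ville:* a nonnegative supermartingale with $W_0=1$ satisfies $\mathbb P(\sup_tW_t\ge x)\le1/x$.
- *Reverse Fatou:* if $0\le X_i\le X$ and $\mathbb E X<\infty$, then $\limsup_i\mathbb E X_i\le\mathbb E\limsup_iX_i$.
- A finite irreducible stochastic matrix $P$ has a positive stationary law, and every solution of $uP=u$ is a multiple of it.

## A Semicontinuity of the information cost

The following lemma is applied twice: to the kernels returned by the cut oracle, and to the kernels that prevent stopping.

**Lemma 1 (Approximate alternatives).** *For every $v\in\Delta$, $F(v)=\inf_{q\in\mathrm{Alt}^\circ}\Phi(p;v,q)$. Moreover, if $p_n\to p$ in $\mathcal P$, $v_n\to v$ in $\Delta$, and $q_n\in\mathcal P$ satisfy $\limsup_nm(p_n,q_n)\le0$, then*

$$\liminf_n\Phi(p_n;v_n,q_n)\ge F(v).$$

*Proof.* Let $F^\circ(v)\ge F(v)$ be the infimum over $\mathrm{Alt}^\circ$. It suffices to prove the displayed inequality with $F^\circ$ in place of $F$, since constant sequences then give $F\ge F^\circ$.

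Pass to a subsequence that attains the lower limit and along which $q_n\to q$. Then $m(p,q)\le0$. Replacing $r$ by $-r$ if necessary, we have $V_j(p)>0\ge V_j(q)$ for some $j$.

Let $B=B^{(j)}_q$, let $h=r^{(j)}+\gamma Bh$ be the value vector, and let the state $y$ minimize $h$. Then $f:=Bh-h(y)\mathbf 1\ge0$. Fix $\varepsilon\in(0,1)$ and put $q'=(1-\varepsilon)q+\varepsilon q^y$, where the kernel $q^y$ always moves to $y$. The matrix $B'=B^{(j)}_{q'}$ satisfies $(B'-B)h=-\varepsilon f$. Subtracting the Bellman equations for $q'$ and $q$, and using $(I-\gamma B')^{-1}\ge I$ entrywise, gives

$$V_j(q')=V_j(q)-\varepsilon\gamma\,\rho(I-\gamma B')^{-1}f\le V_j(q)-\varepsilon\gamma\,\rho f .$$

If $f\neq0$, the right side is negative because $\rho$ is positive. If $f=0$, then $h=r^{(j)}+\gamma h(y)\mathbf 1$, so $h(y)=\min_sr^{(j)}(s)/(1-\gamma)$ and $V_j(q)<0$ by Assumption 1. In both cases $V_j(q')<0$.

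This strict inequality survives when $q^y$ is replaced by a nearby positive kernel. After that replacement, $q'\in\mathrm{Alt}^\circ$ and $q'>(1-\varepsilon)q$ in every entry. Hence $q'\ge(1-\varepsilon)q_n$ for large $n$, and so

$$\Phi(p_n;v_n,q_n)\ge\Phi(p_n;v_n,q')+\log(1-\varepsilon).$$

Since $q'$ is positive, $\Phi(p_n;v_n,q')\to\Phi(p;v,q')\ge F^\circ(v)$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

## B Navigation

We first express the distance to stationarity through a matrix inverse, and then sum this identity along the trajectory. Let $\mathcal U:=\{q\in\mathcal P:q\ge p/2\text{ entrywise}\}$, a compact convex neighborhood of $p$ in $\mathcal P$. For $(q,x)\in\mathcal U\times K_\mu$, the matrix $P_{q,x}$ is irreducible by Assumption 2. Let $\alpha_{q,x}$ be its stationary law.

**Lemma 2 (Stationary laws).** *On $\mathcal U\times K_\mu$, the inverse $H_{q,x}:=(I-P_{q,x}+\mathbf 1\mathbf 1^\top)^{-1}$ exists, and*

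$$v-\alpha_{q,x}=(v-vP_{q,x})H_{q,x}\qquad(v\in\Delta). \tag{6}$$

*Both $H_{q,x}$ and $\alpha_{q,x}$ are bounded and Lipschitz in $(q,x)$, and there is $\kappa>0$ such that all entries of $\alpha_{q,x}$ are at least $2\kappa$. Finally, $\alpha_{q,x}\in\Sigma_q$, and $\alpha_{q,x}=x$ when $x\in\Sigma_q$.*

*Proof.* Drop the subscripts. If $u(I-P+\mathbf 1\mathbf 1^\top)=0$, multiplying on the right by $\mathbf 1$ gives $u\mathbf 1=0$. Then $uP=u$, so $u$ is a multiple of $\alpha$ with zero sum, and $u=0$. Thus $H$ exists.

The equalities $(v-\alpha)H^{-1}=v-vP$ and $\alpha H^{-1}=\mathbf 1^\top$ give (6) and $\alpha=\mathbf 1^\top H$. The entries of $H$ and $\alpha$ are therefore rational functions whose denominators do not vanish on the compact convex set $\mathcal U\times K_\mu$. They are bounded and Lipschitz there, and the positive entries of $\alpha$ are bounded away from zero.

Summing $\alpha=\alpha P$ over actions gives $\alpha\in\Sigma_q$. The last claim follows from

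$$(x-xP_{q,x})_{sa}=\frac{x_{sa}}{\sum_{a'}x_{sa'}}\Bigl(\sum_{a'}x_{sa'}-\sum_zx_z\,q(s\mid z)\Bigr). \tag{7}$$

∎

Write $P_t,H_t,\alpha_t$ for these objects at $(q,x)=(p,\bar x_t)$.

**Lemma 3 (Tracking and coverage).** *Almost surely, $\hat w(n)-\frac1n\sum_{t<n}\alpha_t\to0$. There is also an integrable random time $L\ge1$, not depending on $\delta$, such that $\hat w(n)\in K_\kappa$ for all $n\ge L$.*

*Proof.* Let $\mathbf e_t\in\Delta$ be the point mass at $Z_t$, and put

$$Y_n:=\sum_{t<n}(\mathbf e_t-\mathbf e_tP_t)=\mathbf e_0-\mathbf e_n+\sum_{t<n}(\mathbf e_{t+1}-\mathbf e_tP_t).$$

Each coordinate of the last sum is a martingale with increments in $[-1,1]$. By Azuma–Hoeffding and a union bound, the event

$$E_n:=\Bigl\{\max_{t\le n}\|Y_t\|_\infty>1+n^{2/3}\Bigr\}$$

has probability at most $2dn\,e^{-n^{1/3}/2}$. Let $L_0$ be the supremum of the $n$ for which $E_n$ occurs, or zero if there are none. Then $\mathbb E_pL_0\le\sum_nn\,\mathbb P_p(E_n)<\infty$.

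Apply (6) with $v=\mathbf e_t$ and sum by parts:

$$N(n)-\sum_{t<n}\alpha_t=\sum_{t<n}(Y_{t+1}-Y_t)H_t=Y_nH_{n-1}+\sum_{t=1}^{n-1}Y_t(H_{t-1}-H_t).$$

The stepsizes are nonincreasing, so $\|\bar x_t-\bar x_{t-1}\|_1\le2\eta_{t-1}/A_t\le2/t$. By Lemma 2, the entries of $H_t-H_{t-1}$ are at most $C/t$ in absolute value. For $n>L_0$, the displayed vector therefore has norm at most $Cn^{2/3}\log(en)$. This proves the first claim. Since $\alpha_t\in K_{2\kappa}$, the second holds with $L=L_0+n_0$ for a large deterministic $n_0$. ∎

## C Correctness and an integrable bound

One random variable controls both the error probability and the accuracy of $\hat p_t$. Define

$$R:=\sup_{t\ge1}\bigl[t\,\Phi(\hat p_t;\hat w(t),p)-\psi_t\bigr]_+ .$$

**Lemma 4 (Confidence inequality; Jonsson et al., 2020; Al Marjani et al., 2021).** *For $x\ge0$, $\mathbb P_p(R>x)\le e^{-x}$. In particular, $\mathbb E_pR\le1$.*

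*Proof.* Let $\Lambda_t(q)=\prod_{u<t}q(s_{u+1}\mid Z_u)$. For each $q$, the ratio $\Lambda_t(q)/\Lambda_t(p)$ is a nonnegative supermartingale starting at one. So is its average $W_t$ over kernels $q$ with independent, uniformly distributed rows.

Consider a row with transition counts $(n_y)_{y\in\mathcal S}$ summing to $n$. By the Dirichlet integral, its contribution to the average of $\Lambda_t(q)$ is

$$\binom{n+k}{k}^{-1}\frac{\prod_yn_y!}{n!}\ \ge\ \bigl(e(1+n/k)\bigr)^{-k}\prod_{y:\,n_y>0}(n_y/n)^{n_y}.$$

Here we used $\binom{n+k}{k}\le(e(n+k)/k)^k$ and the fact that a multinomial probability is at most one. Multiplying over rows gives

$$W_t\ge e^{-\psi_t}\,\Lambda_t(\hat p_t)/\Lambda_t(p)=\exp\bigl(t\,\Phi(\hat p_t;\hat w(t),p)-\psi_t\bigr).$$

Ville's inequality completes the proof. ∎

**Proposition 1 (Domination).** *Almost surely, $\hat p_n\to p$ and*

$$\tau_\delta\le L+C\bigl(1+R+\log(1/\delta)\bigr)\qquad\text{for all }\delta\in(0,1). \tag{8}$$

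*The probability of reporting a wrong sign is at most $\delta$.*

*Proof.* Let $n\ge L$. By Lemma 3, inequality (2), and the definitions of $\mathcal Q_n$ and $R$,

$$\|q-\hat p_n\|^2\le\frac{2\bigl(R+\log(1/\delta)+\psi_n\bigr)}{\kappa n}\qquad\text{for all }q\in\mathcal Q_n\cup\{p\}.$$

Taking $q=p$ with $\delta$ fixed gives $\hat p_n\to p$.

Suppose also that $n\ge C(1+R+\log(1/\delta))$. Since $\psi_n\le dk\log(e(1+n))$, a large deterministic $C$ makes the right side at most $\zeta^2/4$ and ensures $\xi^{\rm stop}_n<\zeta$. Then $\hat p_n$ and all of $\mathcal Q_n$ lie within $\zeta$ of $p$. Hence $m_n\ge\zeta$ by (1), and $\tau_\delta\le n$ by (3). Enlarging $C$ to absorb rounding gives (8).

By Lemma 4, the event $R\le\log(1/\delta)$ has probability at least $1-\delta$. On it, $p\in\mathcal Q_t$ for every $t$. Thus (3) gives $m(\hat p_{\tau_\delta},p)>0$, and every reported sign is correct. ∎

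## D Exchange analysis along one trajectory

This appendix identifies the information rate. It uses no further probability estimates.

**Proposition 2 (Limiting allocations).** *Let $w\in\Sigma_p$ satisfy $\min_zw_z>\mu$. Almost surely, every limit point $v$ of $(\hat w(n))$ satisfies $F(v)\ge F(w)$.*

*Proof.* Fix a trajectory on which $L<\infty$, the limit in Lemma 3 holds, and $\hat p_t\to p$. All $O(\cdot)$ and $o(\cdot)$ terms below may depend on this trajectory. Next fix $q\in\mathrm{Alt}^\circ$ and let $c=(\mathrm{KL}_z(p,q))_z$, a finite nonnegative vector. By the first assertion of Lemma 1, it suffices to prove

$$\liminf_n\,\langle c,\hat w(n)\rangle\ge F(w). \tag{9}$$

*A feasible comparator.* An observation from $z$ changes only row $z$ of $\hat p_t$, and by at most $2/N_z(t+1)$ in $\ell_1$. This is $O(1/t)$ by Lemma 3, and $\theta_t-\theta_{t+1}=O(1/t)$ as well. Thus $\bar p_t\to p$ and $\|\bar p_{t+1}-\bar p_t\|=O(1/t)$. For large $t$, define $w_t:=\alpha_{\bar p_t,w}$. Lemma 2 gives

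$$w_t\in\Sigma_{\bar p_t},\qquad w_t\to\alpha_{p,w}=w,\qquad\|w_{t+1}-w_t\|_1=O(1/t).$$

Since $\min_zw_z>\mu$, eventually $w_t\in D_t$, so all late rounds are active. An active round leaves $x_{t+1}\in D_{t+1}$. Hence there is $t_0\ge1$ such that every round $t\ge t_0$ is active, has no reset, and has $w_t\in D_t$.

*The cuts.* For large $t$ we have $m(\bar p_t,q)<0$, so $q$ competes in (4). Since $q$ is positive, $\mathrm{KL}_z(\bar p_t,q)\to c_z$. This gives the first inequality below, and Lemma 1 applied to $(\bar p_t,w_t,q_t)$ gives the second:

$$\langle g_t,x_t\rangle\le\langle c,x_t\rangle+o(1),\qquad\langle g_t,w_t\rangle\ge F(w)-o(1). \tag{10}$$

As $g_t\ge0$ and $x_t\in K_\mu$, it follows that

$$F(w)-o(1)\le\|g_t\|_\infty\le\langle g_t,x_t\rangle/\mu=O(1).$$

Because $F(w)>0$, the accumulator $G_t$ grows linearly, so $\eta_t$ is of exact order $t^{-1/2}$. In particular, $A_n\to\infty$ and $1/t=o(\eta_t)$.

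*Telescoping.* Suppose $x\in K_\mu$ and $y$ minimizes $\mathrm{KL}(\cdot\|x)-\langle f,\cdot\rangle$ over a convex set $D\subseteq K_\mu$. First-order optimality gives, for $u\in D$,

$$\langle f,u-y\rangle\le\langle\log(y/x),u-y\rangle=\mathrm{KL}(u\|x)-\mathrm{KL}(u\|y)-\mathrm{KL}(y\|x).$$

Apply this to the two problems in (5), with $u=w_t$ and $u=w_{t+1}$ respectively. In the first, also use the bound $\eta_t\langle g_t,y_{t+1}-x_t\rangle-\mathrm{KL}(y_{t+1}\|x_t)\le\frac12\eta_t^2\|g_t\|_\infty^2$, which follows from Pinsker's inequality. With $\Gamma_t:=\mathrm{KL}(w_t\|x_t)\in[0,\log(1/\mu)]$, we obtain

$$\eta_t\langle g_t,w_t-x_t\rangle\le\Gamma_t-\mathrm{KL}(w_t\|y_{t+1})+O(1/t),\qquad \Gamma_{t+1}\le\mathrm{KL}(w_{t+1}\|y_{t+1}).$$

The divergence is Lipschitz on $K_\mu\times K_\mu$, so the two terms containing $y_{t+1}$ differ by $O(1/t)$. Combining this with (10) yields

$$\eta_t\bigl(F(w)-\langle c,x_t\rangle\bigr)\le\Gamma_t-\Gamma_{t+1}+o(\eta_t).$$

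Sum over $t_0\le t<n$. Since $c\ge0$, $\eta_{t-1}\ge\eta_t$, and $A_n\to\infty$,

$$\langle c,\bar x_n\rangle\ge\frac1{A_n}\sum_{t_0\le t<n}\eta_t\langle c,x_t\rangle\ge F(w)-o(1). \tag{11}$$

*From averages to visits.* By (7), for $x\in K_\mu$,

$$b(x):=\|x-xP_{p,x}\|_1=\sum_s\Bigl|\sum_ax_{sa}-\sum_zx_z\,p(s\mid z)\Bigr|,$$

so $b$ is convex and bounded. For $t\ge t_0$ we have $x_t\in\Sigma_{\bar p_t}$, and hence $b(x_t)\le\|\bar p_t-p\|\to0$. Convexity and $A_n\to\infty$ give $b(\bar x_n)\to0$. By (6), $\bar x_n-\alpha_n\to0$. Thus (11) also holds with $\alpha_n$ in place of $\bar x_n$. Averaging over time and applying Lemma 3 proves (9). ∎

## E Proof of Theorem 1

**Correctness and termination.** Part 1 follows from Proposition 1, since $L$ and $R$ are integrable.

**The almost-sure rate.** Let $w\in\Sigma_p$ satisfy $\min_zw_z>\mu$, and fix a trajectory on which $L<\infty$ and the conclusion of Proposition 2 holds. Let $\lambda>1/F(w)$. Suppose that $\tau_{\delta_i}>n_i:=\lceil\lambda\log(1/\delta_i)\rceil$ along a sequence $\delta_i\downarrow0$.

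Once $n_i\ge L$, all pairs have been visited. By (3), the set $\mathcal Q_{n_i}$ at level $\delta_i$ then contains a kernel $\tilde q_i$ with $m(\hat p_{n_i},\tilde q_i)\le2\xi^{\rm stop}_{n_i}$. Pass to a subsequence along which $\hat w(n_i)\to v$. Proposition 2, Lemma 1, and the definition of $\mathcal Q_{n_i}$ give

$$F(w)\le F(v)\le\liminf_i\Phi\bigl(\hat p_{n_i};\hat w(n_i),\tilde q_i\bigr)\le\lim_i\frac{\log(1/\delta_i)+\psi_{n_i}}{n_i}=\frac1\lambda .$$

This contradicts the choice of $\lambda$. Therefore $\limsup_{\delta\downarrow0}\tau_\delta/\log(1/\delta)\le1/F(w)$ almost surely.

**The rate in expectation.** For $\delta\le1/e$, inequality (8) bounds $\tau_\delta/\log(1/\delta)$ by the integrable variable $L+C(2+R)$. The reverse Fatou lemma, applied along any sequence $\delta\downarrow0$, gives

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le\frac1{F(w)}\qquad\text{for all }w\in\Sigma_p\text{ with }\min_zw_z>\mu. \tag{12}$$

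Every $w\in\Sigma_p\cap K_{2\mu}$ qualifies, which proves the bound $T^\star_{2\mu}(p)$.

**The floor.** For $w',w^\circ\in\Sigma_p$ and $\varepsilon\in(0,1)$, the mixture $w^\varepsilon=(1-\varepsilon)w'+\varepsilon w^\circ$ lies in $\Sigma_p$. Since divergences are nonnegative, $F(w^\varepsilon)\ge(1-\varepsilon)F(w')$.

For part 2, take $w^\circ$ as in its hypothesis and any $w'\in\Sigma_p\cap K_\mu$. Then (12) applies to $w^\varepsilon$. Letting $\varepsilon\downarrow0$ and optimizing over $w'$ gives the bound $T^\star_\mu(p)$.

For part 3, take the positive occupancy $w^\circ=\alpha_{p,x_0}$ and any $w'\in\Sigma_p$. Then $w^\varepsilon\in\Sigma_p\cap K_\nu$ for all small $\nu$, so

$$\liminf_{\nu\downarrow0}\frac1{T^\star_\nu(p)}\ge(1-\varepsilon)F(w').$$

Let $\varepsilon\downarrow0$ and optimize over $w'$. Since $T^\star_\nu(p)\ge T^\star(p)$, this proves $T^\star_\nu(p)\to T^\star(p)$. ∎
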